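# A Long-Step Predictor-Corrector Algorithm with Monteiro–Zhang Directions for Weighted Monotone Semidefinite Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Shida proved that a long-step predictor-corrector algorithm with commutative Monteiro–Zhang directions solves the monotone semidefinite linear complementarity problem in $O(\sqrt{\kappa_\infty}\,n\log(1/\epsilon))$ iterations, from a strictly feasible point in a wide neighborhood of fixed width. Here $\kappa_\infty$ is a condition number of the scalings. With a modified algorithm, we extend this theorem to the weighted problem, in which $XY=O$ is replaced by $(XY+YX)/2=W$ for an arbitrary positive semidefinite $W$. For a neighborhood of fixed width, any strictly feasible start and any commutative scalings, the algorithm needs $O(\sqrt n\log(2\chi/\epsilon))$ iterations, where $\chi$ measures the centrality of the start and the size of $W$. To our knowledge, no polynomial iteration bound for a Newton-type method was known for general $W$. The proof rests on a dimension-free self-concordance inequality for the solution of a Lyapunov equation. For positive definite $W$ and sufficiently long steps, we also prove quadratic convergence below an explicit threshold.

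## 1 Introduction

Many interior-point algorithms for monotone linear complementarity problems (LCPs) have been carried over to symmetric matrices together with their complexity bounds. This paper does the same for the weighted problem.

Let $\mathcal S$, $\mathcal S_+$ and $\mathcal S_{++}$ denote the symmetric, positive semidefinite and positive definite matrices of order $n$. We write $A\bullet B=\operatorname{Tr}A^TB$ and $A\circ B=(AB+BA)/2$. Let $\mathcal F\subset\mathcal S\times\mathcal S$ be an affine subspace of dimension $n(n+1)/2$, with direction space $\mathcal F_0$. We always assume that $\mathcal F$ is monotone, that is, $dX\bullet dY\ge0$ for all $(dX,dY)\in\mathcal F_0$. A pair in $\mathcal F\cap(\mathcal S_{++}\times\mathcal S_{++})$ is called strictly feasible. Given a weight $W\in\mathcal S_+$, we consider the problem
$$\text{find }(X,Y)\in\mathcal F\text{ such that }X\succeq O,\quad Y\succeq O,\quad X\circ Y=W. \tag{1}$$
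For $W=O$ this is the monotone semidefinite LCP (SDLCP) of Kojima, Shindoh and Hara [8].

Search directions for the SDLCP are commonly described by Zhang's symmetrization [23],
$$H_P(M)=\tfrac12\left[PMP^{-1}+(PMP^{-1})^T\right].$$
Monteiro and Zhang [13] singled out the commutative class
$$\mathcal P(X,Y)=\{P\text{ nonsingular}:PXYP^{-1}\in\mathcal S\},$$
which contains $X^{-1/2}$, $Y^{1/2}$ and the Nesterov–Todd scaling. Building on [7], Shida [18] used this class in the wide neighborhood
$$\lambda_{\min}(XY)\ge(1-\gamma)\tau,\qquad X\bullet Y/n\le(1+\rho\gamma)\tau. \tag{2}$$
Theorem 2.10 of [18] states that, for $W=O$, fixed $\gamma$ and $\rho$, and a strictly feasible start in this neighborhood, $\tau$ is reduced by a factor $\epsilon$ in $O(\sqrt{\kappa_\infty}\,n\log(1/\epsilon))$ iterations. The number $\kappa_\infty\ge1$ depends on the scalings. The approach of Ai and Zhang [1] later gave wide-neighborhood bounds of order $\sqrt{\kappa_\infty n}\log(1/\epsilon)$ for semidefinite programs [9] and $\kappa_\infty^{1/4}\sqrt n\log(1/\epsilon)$ for symmetric cone programs [17].

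Less is known when $W\ne O$. Potra [15] formulated weighted complementarity problems over symmetric cones and gave polynomial interior-point methods for the nonnegative orthant. Existence and uniqueness for (1) are treated by Monteiro and Pang [12] and by Chi, Gowda and Tao [2]. Smoothing Newton methods such as [22] have global and local convergence theorems, without polynomial bounds. The limiting behavior of weighted paths is studied in [11, 16].

The weighted centers of Sturm and Zhang [21] and of Chua [3] fix the spectrum of $XY$, which (1) does not do. For example, the pair
$$X=\begin{pmatrix}1&0\\0&3\end{pmatrix},\quad Y=\begin{pmatrix}6&3\\3&2\end{pmatrix}\quad\text{has}\quad X\circ Y=W=\begin{pmatrix}6&6\\6&6\end{pmatrix},$$
as does the pair $(I,W)$. The product $XY$ is nonsingular in the first case and singular in the second. In particular, the two matrices of a solution need not commute.

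In this paper we extend Shida's theorem to every $W\in\mathcal S_+$. Our algorithm starts from any strictly feasible pair $(X^0,Y^0)$ and accepts any commutative scalings. For a neighborhood of fixed width it takes
$$O\!\left(\sqrt n\,\log\frac{2\chi}{\epsilon}\right)\text{ iterations},\qquad \chi=\frac{\mu^0+\operatorname{Tr}W}{\lambda_{\min}(X^0Y^0)},\quad \mu^0=\frac{X^0\bullet Y^0}{n}. \tag{3}$$
The bound involves neither $\kappa_\infty$ nor the rank or condition number of $W$. For $W=O$ the order $\sqrt n\log(1/\epsilon)$ is familiar, and we do not lower it. Our contribution is that it holds for all weights.

The main new ingredient is Lemma 2.1(ii). It shows that the solution $G$ of $X\circ G=W$, regarded as a function of $X$, obeys a self-concordance inequality with absolute constants. This makes available the technique of self-concordant monotone operators of Nesterov and Nemirovskii [14, Chapter 7]. The algorithm also borrows several known devices. It corrects only the part of the spectrum that violates the neighborhood [1], uses targets for the square roots of the eigenvalues [4, 6], and takes a convex combination of predictor and corrector [5].

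Section 2 presents the algorithm and proves (3). Section 3 shows that a nonzero weight can speed up the final phase.

We use the following notation. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $e$ is the vector of ones. For $X\succ O$ put $\|E\|_X=\|X^{-1/2}EX^{-1/2}\|_F$. This norm is invariant under a simultaneous congruence of $E$ and $X$, and $\pm E\preceq\|E\|_XX$ for $E\in\mathcal S$. The vector $v(X,Z)$ lists the square roots of the eigenvalues of $XZ$ in nondecreasing order, and $u^\uparrow$ is the nondecreasing rearrangement of $u$. We use Mirsky's inequality [10]: the ordered vectors of singular values of square matrices $A$ and $B$ are at Euclidean distance at most $\|A-B\|_F$.

## 2 Predictor-Corrector Interior-Point Algorithm

For $X\succ O$, let $G(X)$ be the unique solution of the Lyapunov equation $X\circ G=W$:
$$G(X)=2\int_0^\infty \exp(-tX)\,W\exp(-tX)\,dt\ \succeq O.$$
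If $Y=G(X)+Z$, then $X\circ Y=W$ is equivalent to $X\circ Z=O$. We will therefore apply Monteiro–Zhang directions to the pair $(X,Z)$ and linearize $G$. The linearization error is controlled by the quadratic form
$$q_X(E)=-E\bullet G'(X)E .$$
Part (i) of the next lemma is the known positivity behind the existence of the Alizadeh–Haeberly–Overton direction; see [12, 19].

**Lemma 2.1.** *Let $X\succ O$, $G=G(X)$ and $E,K\in\mathcal S$. Define $U\in\mathcal S$ by $E=X\circ U$. Then*

*(i)* $\;q_X(E)=(X\circ U)\bullet(G\circ U)=\frac12\operatorname{Tr}(UWU)+\frac12\operatorname{Tr}(XUGU)\ge0$;

*(ii)* $\;|K\bullet G''(X)[E,E]|\le3\|K\|_X\,q_X(E)+2\|E\|_X\sqrt{q_X(E)\,q_X(K)}$.

*Proof.* Put $\dot G=G'(X)E$ and $\ddot G=G''(X)[E,E]$. Differentiating $X\circ G=W$ gives
$$X\circ\dot G=-E\circ G,\qquad X\circ\ddot G=-2E\circ\dot G.$$
For symmetric matrices, $A\bullet(B\circ C)=\operatorname{Tr}(ABC)$ is symmetric in its three arguments. Hence $q_X(E)=-U\bullet(X\circ\dot G)=\operatorname{Tr}(UEG)$. Substituting $E=X\circ U$ proves (i).

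For (ii), define $\Theta,N\in\mathcal S$ by $X\circ\Theta=K$ and $X\circ N=\Theta\circ E$. Then
$$K\bullet\ddot G=-2(\Theta\circ E)\bullet\dot G=-2N\bullet(X\circ\dot G)=2\operatorname{Tr}(NGE).$$
Write $N=\frac12\Theta U+N_1$. Since $\Theta E=\frac12(\Theta XU+\Theta UX)$, the possibly nonsymmetric matrix $N_1$ satisfies
$$XN_1+N_1X=M,\qquad M=\tilde KU+E\Theta,\qquad \tilde K=\tfrac12(\Theta X-X\Theta).$$
Moreover,
$$K\bullet\ddot G=\operatorname{Tr}(\Theta UGE)+2\operatorname{Tr}(N_1GE). \tag{4}$$

After an orthogonal change of basis, we may assume $X=\operatorname{diag}(x_1,\dots,x_n)$. Then $\Theta_{ij}=2K_{ij}/(x_i+x_j)$ and $|\tilde K_{ij}|\le|K_{ij}|$, so
$$\|\Theta\|_F\le\|K\|_X,\qquad\|\tilde K\|_X\le\|K\|_X. \tag{5}$$

Consider the first term of (4). Because $U\Theta U$ and $UGU$ are symmetric,
$$\operatorname{Tr}(\Theta UGE)=\tfrac12\operatorname{Tr}(U\Theta U\,GX)+\tfrac12\operatorname{Tr}(UGU\,X\Theta)=\tfrac12\Theta\bullet UWU+\tfrac12K\bullet UGU.$$
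By (5), (i) and $\pm K\preceq\|K\|_XX$, its absolute value is at most $\|K\|_Xq_X(E)$.

For the second term, let $u_j$ be column $j$ of $U$, and let $a_j^T$ and $b_j^T$ be row $j$ of $N_1$ and of $M$. Then $b_j=(x_jI+X)a_j$, and column $j$ of $E$ is $\frac12(x_jI+X)u_j$. Using $GX=2W-XG$, we obtain
$$2\operatorname{Tr}(N_1GE)=\sum_j\left[\,2a_j^TWu_j+a_j^T(x_jI-X)Gu_j\right].$$
We now use the identity that underlies Smith's iteration [20]:
$$4x_jW+(x_jI-X)G(x_jI-X)=(x_jI+X)G(x_jI+X).$$
Since $W,G\succeq O$, the Cauchy–Schwarz inequality and this identity bound the absolute value of summand $j$ by
$$\left(b_j^TGb_j/x_j\right)^{1/2}\left(u_j^TWu_j+x_ju_j^TGu_j\right)^{1/2}.$$
Applying Cauchy–Schwarz to the sum and using (i) gives
$$2|\operatorname{Tr}(N_1GE)|\le\|X^{-1/2}MG^{1/2}\|_F\,\sqrt{2q_X(E)}.$$
Finally, by (5) and (i),
$$\begin{aligned}\|X^{-1/2}MG^{1/2}\|_F&\le\|\tilde K\|_X\|X^{1/2}UG^{1/2}\|_F+\|E\|_X\|X^{1/2}\Theta G^{1/2}\|_F\\&\le\|K\|_X\sqrt{2q_X(E)}+\|E\|_X\sqrt{2q_X(K)}.\end{aligned}$$
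Adding the bounds for the two terms of (4) proves (ii). ∎

Both $G$ and $q_X$ are linear in $W$. For $W=I$ they equal $X^{-1}$ and $\|\cdot\|_X^2$. Lemma 2.1(i), applied to $W-\lambda_{\min}(W)I$, therefore gives
$$q_X(E)\ge\lambda_{\min}(W)\|E\|_X^2. \tag{6}$$
For $\tau>0$, the map and the quadratic form belonging to the weight $W+\tau I$ are
$$G_\tau(X)=G(X)+\tau X^{-1},\qquad\|E\|_{X,\tau}^2=q_X(E)+\tau\|E\|_X^2 .$$
The dual norm is $\|R\|^*_{X,\tau}=\max\{R\bullet E:E\in\mathcal S,\ \|E\|_{X,\tau}\le1\}$. The next lemma follows from Lemma 2.1 by arguments that are standard for self-concordant operators [14].

**Lemma 2.2.** *Let $X\succ O$, $\tau>0$ and $\ell=\frac52(\tau+\lambda_{\min}(W))^{-1/2}$.*

*(i) If $s=\|E\|_{X,\tau}<1/\ell$, then $X+E\succ O$ and*
$$\|G(X+E)-G(X)-G'(X)E\|^*_{X+E,\tau}\le\frac{\ell s^2}{(1-\ell s)^2}.$$

*(ii) Every $R\in\mathcal S$ satisfies $\pm R\preceq\ell\,\|R\|^*_{X,\tau}\,G_\tau(X)$.*

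*Proof.* By (6), $\|\cdot\|_X\le\frac25\ell\|\cdot\|_{X,\tau}$. Lemma 2.1(ii) thus gives
$$|K\bullet G''(X)[E,E']|\le2\ell\,\|K\|_{X,\tau}\|E\|_{X,\tau}\|E'\|_{X,\tau} \tag{7}$$
for $E'=E$. It then holds for all $E'$, because a symmetric bilinear form on a Euclidean space has the same norm as its quadratic form. Lemma 2.1(ii) for the weight $W+\tau I$ shows that (7) also holds with $G_\tau$ in place of $G$.

Let $E\ne O$, $s=\|E\|_{X,\tau}$ and $X_t=X+tE$. Write $\|\cdot\|_t=\|\cdot\|_{X_t,\tau}$ for those $t\ge0$ with $X_t\succ O$. Since $\frac{d}{dt}\|K\|_t^2=-K\bullet G_\tau''(X_t)[K,E]$, we have
$$\left|\tfrac{d}{dt}\log\|K\|_t\right|\le\ell\|E\|_t\qquad(K\neq O). \tag{8}$$
Taking $K=E$ gives $\left|\frac d{dt}\|E\|_t^{-1}\right|\le\ell$. Hence $\|E\|_t\ge s/(1+\ell st)$, and $\|E\|_t\le s/(1-\ell st)$ when $\ell st<1$.

In case (i) we have $\|E\|_X<1$, so $X_t\succ O$ on $[0,1]$. Integrating (8) from $t$ to $1$ gives $\|K\|_t\le\frac{1-\ell st}{1-\ell s}\|K\|_1$. By Taylor's formula and (7), the dual norm in (i) is at most
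$$\int_0^1\frac{2\ell s^2(1-t)}{(1-\ell s)(1-\ell st)}\,dt\le\frac{\ell s^2}{(1-\ell s)^2}.$$

For (ii), take $E\succeq O$. Then $X_t\succ O$ and $E\bullet G_\tau(X_t)\ge0$ for all $t\ge0$. The derivative of $E\bullet G_\tau(X_t)$ is $-\|E\|_t^2$, so
$$E\bullet G_\tau(X)\ge\int_0^\infty\frac{s^2\,dt}{(1+\ell st)^2}=\frac s\ell .$$
Thus $|R\bullet E|\le\ell\|R\|^*_{X,\tau}\,E\bullet G_\tau(X)$ for every $E\succeq O$, which is (ii). ∎

We turn to the search directions. Let $X,Z\succ O$, $v=v(X,Z)$, $V=\operatorname{diag}(v)$ and $P\in\mathcal P(X,Z)$. The matrices $\hat X=PXP^T$ and $\hat Z=P^{-T}ZP^{-1}$ commute. We always multiply $P$ on the left by an orthogonal matrix so that both are diagonal and $\hat X\hat Z=V^2$. This leaves $P^TP$ unchanged. For data $\xi\in\mathbb R^n$ and $R\in\mathcal S$, put $\Xi=\operatorname{diag}(\xi)$ and consider the system
$$\begin{aligned}&(dX,dY)\in\mathcal F_0,\\&dY-dZ-G'(X)\,dX=-R,\\&H_P(dX\,Z+X\,dZ)=2V\Xi.\end{aligned} \tag{9}$$
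For $W=R=O$, $Z=Y$ and $\xi=-v/2$, this is the feasible predictor system of [18]. The following estimates for the last equation do not depend on $P$.

**Lemma 2.3.** *Let $dX,dZ\in\mathcal S$ satisfy the last equation of (9). Then $\frac32\|\xi\|^2-dX\bullet dZ\ge0$. Let $h$ be the square root of this number.*

*(i) $\|dX\|_X\le2h/v_1$ and $\|dZ\|_Z\le2h/v_1$.*

*(ii) If $h\le v_1/4$, then $X+dX\succ O$, $Z+dZ\succ O$ and*
$$\|v(X+dX,Z+dZ)-(v+\xi)^\uparrow\|\le\frac{3h^2}{2v_1}.$$

*Proof.* Put $D=(\hat X\hat Z^{-1})^{1/4}=\operatorname{diag}(d_i)$ and $F=D^{-1}P$. Then $FXF^T=F^{-T}ZF^{-1}=V$. With $A=F\,dX\,F^T$ and $B=F^{-T}dZ\,F^{-1}$, the equation reads $H_D(AV+VB)=2V\Xi$. Entrywise, it says $A_{ii}+B_{ii}=2\xi_i$ and
$$(d_i^2v_j+d_j^2v_i)A_{ij}+(d_i^2v_i+d_j^2v_j)B_{ij}=0\qquad(i\ne j).$$
Hence there are numbers $c_{ij}=c_{ji}$ such that, for all $i$ and $j$,
$$(A-\Xi)_{ij}=c_{ij}(d_i^2v_i+d_j^2v_j),\qquad(B-\Xi)_{ij}=-c_{ij}(d_i^2v_j+d_j^2v_i). \tag{10}$$

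Define $J_{ij}=c_{ij}d_j^2\sqrt{v_iv_j}$. The diagonals of $A-\Xi$ and $B-\Xi$ are opposite, so
$$dX\bullet dZ=\|\xi\|^2+(A-\Xi)\bullet(B-\Xi)\le\|\xi\|^2-\sum_{i,j}c_{ij}^2(d_i^4+d_j^4)v_iv_j=\|\xi\|^2-2\|J\|_F^2.$$
Put $J_1=\frac12\Xi+J$, $J_2=\frac12\Xi-J^T$ and $h_i=\|J_i\|_F$. Then
$$h_1^2+h_2^2=\tfrac12\|\xi\|^2+2\|J\|_F^2\le\tfrac32\|\xi\|^2-dX\bullet dZ=h^2.$$
By (10),
$$V^{1/2}AV^{1/2}=J_1V+VJ_1^T,\qquad V^{1/2}BV^{1/2}=J_2V+VJ_2^T. \tag{11}$$
Thus $\|dX\|_X=\|V^{-1}J_1+J_1^TV^{-1}\|_F\le2h/v_1$, and likewise for $dZ$. This proves (i).

Suppose $h\le v_1/4$. For $i=1,2$ put
$$C_i=(V+J_i)^{-1}J_i,\qquad L_i=(V+J_i)(I-C_iC_i^T)^{1/2}.$$
We have $\|C_i\|\le4h_i/(3v_1)\le1/3$. Hence $L_i$ is nonsingular, and $L_iL_i^T=V^2+J_iV+VJ_i^T$. By (11),
$$V+A=V^{-1/2}L_1L_1^TV^{-1/2}\succ O,\qquad V+B=V^{-1/2}L_2L_2^TV^{-1/2}\succ O.$$
It follows that $v(X+dX,Z+dZ)$ lists the singular values of $L_2^TV^{-1}L_1$.

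Write $L_i=V+J_i+\Delta_i$. Then
$$\Delta_i=-J_iC_i^T\left[I+(I-C_iC_i^T)^{1/2}\right]^{-1},\qquad\|\Delta_i\|_F\le\frac{4h_i^2}{3v_1(1+\sqrt{8/9})}\le\frac{0.7h_i^2}{v_1}\le0.175h_i.$$
Since $J_1+J_2^T=\Xi$,
$$L_2^TV^{-1}L_1-(V+\Xi)=\Delta_1+\Delta_2^T+(J_2+\Delta_2)^TV^{-1}(J_1+\Delta_1).$$
The Frobenius norm of this matrix is at most $(0.7h^2+1.175^2h_1h_2)/v_1\le3h^2/(2v_1)$. Also $v+\xi>0$, because $\|\xi\|\le\sqrt2h<v_1$. Mirsky's inequality gives (ii). ∎

From now on we fix $\beta=1/200$. We have not tried to optimize the constants.

**Lemma 2.4.** *The system (9) has a unique solution. Suppose in addition that*
$$v_1\ge(1-\beta)\sqrt\tau,\qquad\|\xi\|\le\tfrac32\beta\sqrt\tau,\qquad\|R\|^*_{X,\tau}\le\tfrac54\beta\sqrt\tau .$$
*Then $X^+=X+dX$ and $Z^+=Z+dZ$ are positive definite, $\|dZ\|_Z\le8\beta$, and*
$$\|v(X^+,Z^+)-(v+\xi)^\uparrow\|\le19\beta^2\sqrt\tau, \tag{12}$$
$$\|G(X^+)-G(X)-G'(X)dX\|^*_{X^+,\tau}\le\tfrac45\beta\sqrt\tau. \tag{13}$$

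*Proof.* Monotonicity and the second equation of (9) give
$$q_X(dX)\le dX\bullet dZ-dX\bullet R. \tag{14}$$
If $\xi=0$ and $R=O$, this forces $h=0$. Then $dX=dZ=O$ by Lemma 2.3(i), and so $dY=O$. As the linear system is square, it has a unique solution for all data.

Put $g^2=h^2+q_X(dX)$ and $s=\|dX\|_{X,\tau}$. Lemma 2.3(i) gives $s\le2g/(1-\beta)\le2.02g$. By (14),
$$g^2\le\tfrac32\|\xi\|^2+s\|R\|^*_{X,\tau}.$$
So $y=g/(\beta\sqrt\tau)$ satisfies $y^2\le3.375+2.525y$, which implies $y\le3.5$. Therefore $h\le3.5\beta\sqrt\tau\le v_1/4$ and $s\le7.07\beta\sqrt\tau$.

Lemma 2.3 now gives positive definiteness, the bound on $dZ$, and (12). Since $\ell\le2.5/\sqrt\tau$, we have $\ell s<0.09$. Lemma 2.2(i) bounds the left side of (13) by $151\beta^2\sqrt\tau\le\frac45\beta\sqrt\tau$. ∎

We next define the neighborhood. Fix parameters $m\ge n$ and $\Gamma\in[1,m]$, and let
$$\Omega(\tau)=\{p\in\mathbb R^n:\ \sqrt\tau\le p_i\le\sqrt{\Gamma\tau}\ \text{ for all }i,\ \ \|p\|^2\le m\tau\}.$$
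This set is compact, convex and invariant under permutations, and it contains $\sqrt\tau e$. The upper bounds on the $p_i$ are redundant when $\Gamma=m$; a smaller $\Gamma$ is useful only in Theorem 3.2. By a neighborhood of fixed width we mean that $m/n$ is bounded.

Let $\mathcal N(\tau)$ be the set of triples $(X,Y,Z)$ with $(X,Y)\in\mathcal F$, $X\succ O$, $Z\succ O$ and
$$\operatorname{dist}(v(X,Z),\Omega(\tau))\le\beta\sqrt\tau,\qquad\|Y-Z-G(X)\|^*_{X,\tau}\le\beta\sqrt\tau. \tag{15}$$
The next lemma shows that $\tau$ measures the accuracy of such a triple.

**Lemma 2.5.** *If $(X,Y,Z)\in\mathcal N(\tau)$, then $Y\succ O$ and*
$$X\bullet Y\le2(\operatorname{Tr}W+m\tau),\qquad\|X\circ Y-W\|_F\le2\sqrt{m\tau\,\|X\|\,\|Y\|}.$$

*Proof.* Put $G=G(X)$, $G_\tau=G_\tau(X)$, $R=Y-Z-G$ and $v=v(X,Z)$. By (15), $\|v\|\le(\sqrt m+\beta)\sqrt\tau$ and $Z\succeq(1-\beta)^2\tau X^{-1}$. Hence $G_\tau\preceq(1-\beta)^{-2}(G+Z)$. Lemma 2.2(ii) gives $\pm R\preceq\frac52\beta G_\tau$, and so
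$$0.98\,(G+Z)\preceq Y\preceq1.02\,(G+Z).$$
Since $X\bullet(G+Z)=\operatorname{Tr}W+\|v\|^2$, this proves the first two assertions. It also gives $\|Z\|,\|G_\tau\|\le1.04\|Y\|$.

We have $X\circ Y-W=X\circ Z+X\circ R$. The first term satisfies
$$\|X\circ Z\|_F\le\|XZ\|_F\le\sqrt{\|X\|\|Z\|}\,\|v\|.$$
For $U\in\mathcal S$ with $\|U\|_F=1$, Lemma 2.1(i) gives $\|X\circ U\|^2_{X,\tau}\le\|X\|\|G_\tau\|$. As $U\bullet(X\circ R)=(X\circ U)\bullet R$, it follows that $\|X\circ R\|_F\le\beta\sqrt{\tau\|X\|\|G_\tau\|}$. Adding the two bounds proves the last assertion. ∎

We can now state the algorithm. Its first step moves the given point to a level $\bar\tau$ at which the weight can be treated as a small residual.

**Algorithm 2.6.**

**Step 0.** Choose $\epsilon\in[0,1)$ and any strictly feasible $(X^0,Y^0)$. Put
$$v^0=v(X^0,Y^0),\qquad\bar\tau=\max\{\mu^0,\ 2\beta^{-2}\operatorname{Tr}W\},\qquad a=v^0_1/\sqrt{\bar\tau},$$
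and $p(t)=(1-t)v^0+t\sqrt{\bar\tau}\,e$. Set $t=0$ and $(X,Y,Z)=(X^0,Y^0,Y^0)$.

**Step 1 (Centering).** While $t<1$, repeat the following.

- Replace $t$ by $\min\{1,\ t+\beta(a+t)/(6\sqrt n)\}$.
- Choose $P\in\mathcal P(X,Z)$. Solve (9) for the weight $O$, with $R=O$ and $\xi=p(t)-v(X,Z)$.
- Add the solution to $(X,Y,Z)$.

Call the resulting triple $(X^1,Y^1,Z^1)$, and set $\tau^1=\bar\tau$ and $k=1$.

**Step 2.** If $\tau^k\le\epsilon\mu^0$, stop. Otherwise choose $P^k\in\mathcal P(X^k,Z^k)$. Put $v=v(X^k,Z^k)$ and $R^k=Y^k-Z^k-G(X^k)$. Let $p$ be the point of $\Omega(\tau^k)$ nearest to $v$.

**Step 3 (Predictor and corrector).** Solve (9) with $R=R^k$ for $\xi=-v/2$ and for $\xi=p-v$. Call the two solution triples $d_p$ and $d_c$.

**Step 4.** Call $\alpha\in[0,1)$ *admissible* if
$$(X^k,Y^k,Z^k)+\alpha d_p+(1-\alpha)d_c\in\mathcal N((1-\alpha)\tau^k).$$
Choose any admissible $\alpha^k\ge\beta/\sqrt m$. Let $(X^{k+1},Y^{k+1},Z^{k+1})$ be the corresponding triple, and put $\tau^{k+1}=(1-\alpha^k)\tau^k$. Increase $k$ by one and return to Step 2.

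An iteration is one pass through the loop in Step 1 or through Steps 2–4. It uses one coefficient matrix in (9). By the next lemma, the step $\beta/\sqrt m$ needs no test. Testing a longer step requires the evaluation of (15), which for $W\ne O$ includes a linear system for the dual norm.

**Lemma 2.7.** *Step 1 is well defined and ends with $(X^1,Y^1,Z^1)\in\mathcal N(\bar\tau)$. If $(X^k,Y^k,Z^k)\in\mathcal N(\tau^k)$, then every $\alpha\in[0,\beta/\sqrt m]$ is admissible.*

*Proof.* In Step 1 we have $Y=Z$ throughout. Note that $0<a\le1$. Define $\tau(t)$ by
$$\sqrt{\tau(t)}=p_1(t)=(a+t-at)\sqrt{\bar\tau}\ \ge\ \tfrac12(a+t)\sqrt{\bar\tau}.$$
This function is nondecreasing. We show by induction that $\|v(X,Z)-p(t)\|\le\beta\sqrt{\tau(t)}$, which is clear for $t=0$.

Let $t'$ be the next value of $t$. Since $\|\sqrt{\bar\tau}e-v^0\|^2\le n\bar\tau+n\mu^0\le2n\bar\tau$,
$$\|p(t')-p(t)\|\le\frac{\beta(a+t)}{6\sqrt n}\sqrt{2n\bar\tau}\le\tfrac12\beta\sqrt{\tau(t)}.$$
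Thus Lemma 2.4 applies with weight $O$ and $\tau=\tau(t)$. The entries of $p(t')$ are nondecreasing, so (12) completes the induction.

At $t=1$ the first condition in (15) therefore holds with $\tau=\bar\tau$. The residual for the weight $W$ is $-G(X)$. For $E=X\circ U$, Lemma 2.1(i) gives
$$|E\bullet G(X)|=|U\bullet W|\le\sqrt{\operatorname{Tr}W\cdot\operatorname{Tr}(UWU)}\le\sqrt{2\operatorname{Tr}W}\,\|E\|_{X,\bar\tau}.$$
The second condition in (15) follows from the choice of $\bar\tau$.

Now consider Step 4. Drop the index $k$ and put $r=1-\alpha$. The combined direction solves (9) with the residual $R$ and
$$\xi=r(p-v)-\tfrac\alpha2v,\qquad\|\xi\|\le\left(\beta+\tfrac\alpha2\sqrt m\right)\sqrt\tau. \tag{16}$$
So Lemma 2.4 applies for $\alpha\le\beta/\sqrt m$. The vector
$$v+\xi-\sqrt r\,p=\tfrac12(1-\sqrt r)^2p+\tfrac\alpha2(v-p)$$
has norm at most $\beta^2\sqrt\tau$, and $\sqrt r\,p\in\Omega(r\tau)$. By (12),
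$$\operatorname{dist}(v(X^+,Z^+),\Omega(r\tau))\le20\beta^2\sqrt\tau\le\beta\sqrt{r\tau}.$$

By the second equation of (9), the new residual is
$$R^+=-\left[G(X^+)-G(X)-G'(X)dX\right]. \tag{17}$$
Since $\|\cdot\|_{X^+,r\tau}\ge\sqrt r\,\|\cdot\|_{X^+,\tau}$ and $r\ge4/5$, inequality (13) gives
$$\|R^+\|^*_{X^+,r\tau}\le\tfrac45\beta\sqrt{\tau/r}\le\beta\sqrt{r\tau}. \tag{18}$$
Hence $\alpha$ is admissible. ∎

**Theorem 2.8 (Global convergence and complexity).** *Let $\mathcal F$ be monotone, let $W\in\mathcal S_+$, and let $(X^0,Y^0)$ be strictly feasible. For every choice of scalings and step lengths allowed by Algorithm 2.6, all pairs $(X^k,Y^k)$ are strictly feasible, and the following hold.*

*(i) If $\epsilon>0$, the algorithm stops after at most*
$$2+1300\sqrt n\,\log\!\left(1+\frac1a\right)+200\sqrt m\,\log\frac{\bar\tau}{\epsilon\mu^0}=O\!\left(\sqrt m\,\log\frac{2\chi}{\epsilon}\right)$$
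*iterations. Here $\chi$ is given by (3), and the implied constant is absolute.*

*(ii) The final pair satisfies*
$$\|X\circ Y-W\|_F\le C_0\sqrt\epsilon,\qquad C_0=\frac{\sqrt{m\mu^0}\,(3m\mu^0+2\operatorname{Tr}W)}{\sqrt{\lambda_{\min}(X^0)\lambda_{\min}(Y^0)}}.$$
*If $W=O$, it also satisfies $X\bullet Y\le2m\epsilon\mu^0$.*

*(iii) If $\epsilon=0$, the sequence $(X^k,Y^k)$ is bounded, and each of its accumulation points solves (1).*

*Proof.* By Lemma 2.7, the algorithm is well defined and $(X^k,Y^k,Z^k)\in\mathcal N(\tau^k)$ for $k\geq1$. Strict feasibility follows from Lemma 2.5.

Each pass in Step 1, except possibly the last, multiplies $a+t$ by $1+1/(1200\sqrt n)$. Each later iteration multiplies $\tau^k$ by at most $1-1/(200\sqrt m)$. This gives the explicit bound in (i). Its order follows from $\bar\tau/\mu^0\le a^{-2}\le2\beta^{-2}\chi$ and $\chi\ge1$.

For $(X,Y,Z)\in\mathcal N(\tau)$, monotonicity and Lemma 2.5 give
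$$\lambda_{\min}(Y^0)\|X\|+\lambda_{\min}(X^0)\|Y\|\le X\bullet Y^0+X^0\bullet Y\le n\mu^0+2(\operatorname{Tr}W+m\tau).$$
Hence the iterates are bounded. The left side is at least $2\sqrt{\lambda_{\min}(X^0)\lambda_{\min}(Y^0)\|X\|\|Y\|}$. Combining this with Lemma 2.5 and $\tau\le\epsilon\mu^0$ proves (ii). If $\epsilon=0$, then $\tau^k\to0$, and the same estimates prove (iii). ∎

Thus, for $0<\delta<C_0$, the accuracy $\|X\circ Y-W\|_F\le\delta$ is reached in $O(\sqrt m\log(2\chi C_0/\delta))$ iterations.

**Remark 2.9.** To recover the setting of [18, Theorem 2.10], take $W=O$ and $\Gamma=m=n(1+\rho\gamma)/(1-\gamma)$. Then $Z^k=Y^k$ for all $k$. The set $\mathcal N((1-\gamma)\tau)$ contains $(X,Y,Y)$ for every strictly feasible pair satisfying (2), and a start satisfying (2) has $\chi\le m/n$. For fixed $\gamma$ and $\rho$, Theorem 2.8 gives $O(\sqrt n\log(2/\epsilon))$ iterations. This bound concerns Algorithm 2.6, whose corrector differs from that of [18].

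## 3 Local Convergence

In this section $W\ne O$. Let $\omega$ be its smallest positive eigenvalue, and put
$$\chi_W=\frac{\mu^0+\operatorname{Tr}W}{\min\{\lambda_{\min}(X^0Y^0),\,\omega\}},\qquad\nu(\tau)=\tau\operatorname{Tr}(W+\tau I)^{-1}.$$
We have $\nu(\tau)\le n$, and $\nu(\tau)$ tends to $\dim\ker W$ as $\tau\to0$. We first show that $\nu(\tau)$ can replace $n$ in the step length when $\Gamma$ is bounded. Two estimates are needed.

**Lemma 3.1.** *Let $X,Z\succ O$ and $\tau>0$.*

*(i) Every $T\in\mathcal S$ satisfies $\|T\|^*_{X,\tau}\le\|X^{1/2}TX^{1/2}\|\sqrt{2\nu(\tau)/\tau}$.*

*(ii) If $X',Z'\in\mathcal S$ satisfy $\|X'-X\|_X\le\delta_1<1$ and $\|Z'-Z\|_Z\le\delta_2<1$, then $X',Z'\succ O$ and*
$$\|v(X',Z')-v(X,Z)\|\le(\delta_1+\delta_2+\delta_1\delta_2)\,v_n(X,Z).$$

*Proof.* (i) Put $G_\tau=G_\tau(X)$ and $E=X\circ U$. By Lemma 2.1(i),
$$\begin{aligned}E\bullet T&=\operatorname{Tr}\left(X^{1/2}UG_\tau^{1/2}\cdot G_\tau^{-1/2}X^{-1/2}\cdot X^{1/2}TX^{1/2}\right)\\&\le\sqrt2\,\|E\|_{X,\tau}\,\sqrt{\operatorname{Tr}(XG_\tau)^{-1}}\;\|X^{1/2}TX^{1/2}\|.\end{aligned}$$
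The symmetric part of $XG_\tau$ is $W_\tau=W+\tau I$. Thus $XG_\tau=W_\tau^{1/2}(I+\Sigma)W_\tau^{1/2}$ with $\Sigma$ skew-symmetric. The symmetric part of $(I+\Sigma)^{-1}$ is $(I+\Sigma^T\Sigma)^{-1}\preceq I$. Hence $\operatorname{Tr}(XG_\tau)^{-1}\le\operatorname{Tr}W_\tau^{-1}=\nu(\tau)/\tau$.

(ii) Write $X'=X^{1/2}(I+E_1)X^{1/2}$ and $Z'=Z^{1/2}(I+E_2)Z^{1/2}$. Then $v(X',Z')$ lists the singular values of $(I+E_2)^{1/2}Z^{1/2}X^{1/2}(I+E_1)^{1/2}$. Since $\|(I+E_i)^{1/2}-I\|_F\le\delta_i$, Mirsky's inequality gives the claim. ∎

In both proofs below we drop the index $k$ and put $r=1-\alpha$. We denote the combined direction of Step 4 by $(dX,dY,dZ)$ and the new triple by $(X^+,Y^+,Z^+)$. With $F$ as in the proof of Lemma 2.3, define
$$T=F^T\operatorname{diag}(2p-v)F.$$
Then $\|T-Z\|_Z\le2.02\beta$, so $T\succ O$. Moreover,
$$PXTP^{-1}=\operatorname{diag}\big(v_i(2p_i-v_i)\big)=\operatorname{diag}\big(p_i^2-(p_i-v_i)^2\big). \tag{19}$$

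**Theorem 3.2.** *Under the assumptions of Theorem 2.8, with $W\ne O$, the step*
$$\hat\alpha^k=\frac{\beta}{6\Gamma\sqrt{1+\nu(\tau^k)}}$$
*is admissible. If $\epsilon>0$ and every step satisfies $\alpha^k\ge\max\{\hat\alpha^k,\beta/\sqrt m\}$, then Algorithm 2.6 stops after*
$$O\!\left(\sqrt m\,\log(2m\chi_W)+\Gamma\sqrt{1+\dim\ker W}\,\log(1/\epsilon)\right)$$
*iterations.*

*Proof.* Take $\alpha=\hat\alpha^k$ and put $dZ_0=dZ+\alpha T$. By (16) and (19), the triple $(dX,dY,dZ_0)$ solves (9) with data $p-v$ and $R+\alpha T$. By (19) and Lemma 3.1(i),
$$\alpha\|T\|^*_{X,\tau}\le\alpha\Gamma\sqrt{2\nu(\tau)\tau}\le\tfrac14\beta\sqrt\tau.$$
So Lemma 2.4 applies to this triple. It gives (13), and the residual condition for the actual step follows as in (17) and (18). For $Z_0=Z+dZ_0$ it also gives
$$\|Z_0-Z\|_Z\le8\beta,\qquad\|v(X^+,Z_0)-p^\uparrow\|\le19\beta^2\sqrt\tau.$$

Now $Z^+/r-Z_0=(\alpha/r)(Z_0-T)$, and
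$$\|Z_0-T\|_{Z_0}\le\frac{10.02\beta}{1-8\beta}\le11\beta.$$
Lemma 3.1(ii) shows that $Z^+\succ O$ and
$$\|v(X^+,Z^+/r)-v(X^+,Z_0)\|\le\frac{11\beta\alpha}{r}(\sqrt\Gamma+19\beta^2)\sqrt\tau\le2\beta^2\sqrt\tau .$$
Hence $v(X^+,Z^+)=\sqrt r\,v(X^+,Z^+/r)$ is within $21\beta^2\sqrt{r\tau}$ of $\Omega(r\tau)$. Thus $\alpha$ is admissible.

By Theorem 2.8(i), we have $\tau^k\le\min\{\mu^0,\omega/n\}$ after $O(\sqrt m\log(2m\chi_W))$ iterations. From then on $\nu(\tau^k)\le1+\dim\ker W$, and the iteration bound follows. ∎

When $W$ is positive definite, the step length can tend to one. Define
$$\eta_k=\frac{2m\tau^k}{\omega}+\frac{\|R^k\|^*_{X^k,\tau^k}}{\sqrt\omega}.$$

**Theorem 3.3.** *Under the assumptions of Theorem 2.8, let $W\succ O$ and $\epsilon=0$. Whenever $\tau^k\le\omega/(400m)^2$, the step $1-2000m\eta_k$ is admissible and is at least $0.95$.*

*Suppose that $\alpha^k\ge1-2000m\eta_k$ at all such iterations. Then $(X^k,Y^k)$ converges to the unique solution $(X^*,Y^*)$ of (1), and at these iterations*
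$$\eta_{k+1}\le2015\,m\,\eta_k^2\le\eta_k/16,\qquad(1-3\eta_k)X^k\preceq X^*\preceq(1+3\eta_k)X^k .$$
*In particular, for $\delta\in(0,1/4)$ we have $\eta_k\le\delta$ after a total of*
$$O\!\left(\sqrt m\,\log(2m\chi_W)+\log\log(1/\delta)\right)$$
*iterations.*

*Proof.* The bound on $\tau$ and (15) give
$$\eta\le2\beta\sqrt{\tau/\omega}\le1/(40000m). \tag{20}$$

First let $\alpha\in[0,1)$ be arbitrary, and use $A$ and $B$ from the proof of Lemma 2.3. By (10), $A_{ij}B_{ij}\le0$ for $i\ne j$, and $A_{ii}B_{ii}\le2A_{ii}\xi_i$. Together with (16), this gives
$$dX\bullet dZ\le2\|dX\|_X\|v\|\|\xi\|\le2m\tau\|dX\|_X.$$
Put $s=\|dX\|_{X,\tau}$. By (6) and $\tau\le\omega$, we have $\|dX\|_X\le s/\sqrt\omega$ and $s^2\le2q_X(dX)$. Inequality (14) gives $q_X(dX)\le\eta\sqrt\omega\,s$. Therefore
$$s\le2\eta\sqrt\omega,\qquad\|dX\|_X\le2\eta. \tag{21}$$
Again by (6), $\|\cdot\|_{X^+,\tau}\le\sqrt2\,\|\cdot\|_{X^+,r\tau}$. Lemma 2.2(i), with $\ell\le2.5/\sqrt\omega$, and (17) now yield
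$$\|R^+\|^*_{X^+,r\tau}\le\frac{10\sqrt2\,\eta^2\sqrt\omega}{(1-5\eta)^2}\le15\eta^2\sqrt\omega. \tag{22}$$

Next take $r=2000m\eta$, which is at most $1/20$ by (20). By (20), the right side of (22) is at most $30\beta\eta\sqrt\tau\le\beta\sqrt{r\tau}$. This is the second condition in (15).

For the first condition, (16) gives
$$F^{-T}(Z^+/r-T)F^{-1}=(B-2\Xi)/r.$$
By (10), $|(B-2\Xi)_{ij}|\le(v_n/v_1)|A_{ij}|$. Also $v_n/v_1\le1.02\sqrt m$ and $T\succeq0.98Z$. Hence (21) implies
$$\|Z^+/r-T\|_T\le\frac{2.1\sqrt m\,\eta}{r}\le\frac{1.1\cdot10^{-3}}{\sqrt m},\qquad\|X^+-X\|_X\le\frac{10^{-4}}{m}.$$
By (19), $v_n(X,T)\le\sqrt{m\tau}$ and
$$\|v(X,T)-p^\uparrow\|\le\sum_i\frac{(p_i-v_i)^2}{p_i}\le\beta^2\sqrt\tau.$$
Lemma 3.1(ii), applied at $(X,T)$, shows that $X^+,Z^+\succ O$ and
$$\|v(X^+,Z^+/r)-p^\uparrow\|\le(\beta/2+\beta^2)\sqrt\tau.$$
So the step $1-2000m\eta$ is admissible.

For any admissible step at least this long, (22) gives
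$$\eta_{k+1}\le2000m\eta_k^2+15\eta_k^2\le2015m\eta_k^2,$$
and $2015m\eta_k\le1/16$ by (20). Together with Theorem 2.8(i), this proves the iteration bound.

By (21), $\|X^{j+1}-X^j\|_{X^j}\le2\eta_j$ for $j\ge k$, and $\sum_{j\ge k}2\eta_j\le\frac{32}{15}\eta_k$. Therefore $X^j$ converges to some $X^*$. Multiplying the bounds $(1-2\eta_j)X^j\preceq X^{j+1}\preceq(1+2\eta_j)X^j$ gives the stated enclosure, so $X^*\succ O$. Now $Z^j\to O$ because $X^j\bullet Z^j\to0$, and $R^j\to O$ by Lemma 2.2(ii). Thus $Y^j\to Y^*=G(X^*)$, and the limit solves (1).

Finally, $W\succ O$ forces every solution to satisfy $X\succ O$ and $Y=G(X)$. By (6), $(X-X')\bullet(G(X)-G(X'))<0$ for distinct $X,X'\succ O$. Monotonicity of $\mathcal F$ therefore excludes a second solution. ∎

## 4 Concluding Remarks

We have extended the complexity theorem of [18] from the monotone SDLCP to the weighted problem with an arbitrary positive semidefinite weight. For a neighborhood of fixed width, the bound has the order $\sqrt n$ known for unweighted problems and is uniform over the commutative scalings. If $\Gamma$ is also fixed and the steps of Theorem 3.2 are used, the coefficient of $\log(1/\epsilon)$ is $O(\sqrt{1+\dim\ker W})$.

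The iteration bounds also apply to the equation $H_Q(XY)=W$ for any fixed nonsingular $Q$. The substitution $(X,Y)\mapsto(QXQ^T,Q^{-T}YQ^{-1})$ turns this equation into (1) and preserves monotonicity, $\chi$ and $\chi_W$. Only $C_0$ must be computed in the new variables. In particular, Theorem 3.3 bounds the number of iterations needed to approximate any prescribed point of a weighted path $H_Q(XY)=\mu W$ with $W\succ O$ and $\mu>0$.

Like [18, Theorem 2.10], our results assume a strictly feasible starting point and count iterations in exact arithmetic. We have not proved superlinear convergence for singular $W$. The proof of Lemma 2.1(ii) uses the associative matrix product, and we leave its extension to general symmetric cones open.
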